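# Who Computes the Bill? Enforcing Transfers in Reward-Opportunity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reward-opportunity bandit of Ron, Ben-Porat and Shalit, a firm pays a transfer for each opportunity that it withholds from a subpopulation. The amount depends on the arms' expected rewards, which are never revealed. We ask whether a regulator can bill it from the log of pulls and rewards, given that the firm decides which data enter the log. Suppose the firm must pull each arm at least $n$ times and privately holds $m$ further samples of each arm. With three or more arms, for every non-constant Lipschitz entitlement bounded away from one, the least billing error over $T$ rounds is $\Theta(T\min\{\sqrt m/n,1/\sqrt n\})$. Without mandatory pulls, one private sample per arm forces linear error. A single explicit bill attains these rates, and for a broad class of entitlements it attains the optimal leading constant. We also determine which smooth entitlements become easier to bill when refunds or secret audits are allowed.

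## 1 Introduction

A fairness rule can be a quota, which fixes what a firm must do, or a price, which lets the firm choose between doing it and paying. Ron, Ben-Porat and Shalit [10] study the second kind in multi-armed bandits. Each arm is a subpopulation and each pull is an opportunity. A fairness function turns the expected rewards into an entitlement for every arm, and the firm pays a transfer for each opportunity by which it falls short.

Take a platform that advertises jobs, and a rule that entitles each group to impressions in proportion to its click rate. At the end of the year, someone has to write the bill. The true click rates are unavailable, so the bill must rest on the platform's log. That log is thinnest for the groups that saw the fewest ads, and these are the groups to whom money is owed.

The platform also decides when each group's record ends. If its own older data suggest that the log understates a group's click rate, it can stop serving that group and pay too little. If the log overstates the rate, it can keep collecting data.

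This paper asks how accurately the transfer can be billed, and how much of the firm's freedom must be given up to bill it.

### 1.1 Our Contribution

The *billing error* is the largest gap between the expected bill and the expected transfer that any algorithm of the firm can create. We determine its optimal order in terms of a floor $n$ on the pulls of each arm and the number $m$ of private samples per arm:
$$T\psi(n,m),\qquad\text{where}\quad \psi(n,m)\overset{\text{def}}{=}\min\left\{\frac{\sqrt m}{n+2},\ \frac1{\sqrt{n+2}}\right\}.$$
The upper bound uses one bill for all $n$ and $m$ (Theorem 1). The lower bound applies to each fixed non-constant entitlement under mild conditions, and to bills that read the entire log (Theorem 2).

When $1\ll m\ll n/\log n$, the leading constant is a weighted total variation of the entitlement. We find it exactly if the entitlement ignores at least one other arm, and within a factor $1-1/(K-1)$ for $K$ arms in general (Theorem 3). Against a fully informed firm, refunds or secret audits reduce the exponent of the cost of enforcing a smooth entitlement exactly when it depends on no other arm's mean (Section B).

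The conceptual conclusion is that a price on withheld opportunities needs a quota beneath it. The floor that balances its own cost against the billing error has order $\min\{m^{1/4}\sqrt T,\,T^{2/3}\}$. Its size is governed by what the firm knows and the regulator does not.

### 1.2 Related Work

Patil et al. [9] impose known quotas on a bandit, and Fang et al. [4] attach penalties to such quotas. In both cases the shortfall can be read from the log. Wang et al. [15] let exposure depend on unknown merits, but their learner is trying to be fair. Manipulation-proof auditing [17, 14] treats a firm that changes its model after an audit. Bates et al. [1] design tests for a privately informed agent.

Biasing a sample mean by optional stopping is a classical problem [2], and the corresponding bias in bandits is studied in [8, 13, 16]. Posteriors are unaffected by stopping rules that use only the recorded data [3], although optional stopping can increase sensitivity to a wrong prior [11]. The case $m=0$ of Theorem 1 is this classical invariance, and its $1/\sqrt n$ branch follows from a standard maximal inequality. For the $\sqrt m/n$ branch we adapt the Stein-kernel comparison of two posteriors by Ley, Reinert and Swan [7], in covariance form [12], to several adaptively sampled arms.

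The closest work is [10], whose model we use. It gives $\tilde O(T^{2/3})$ regret when the transfer is evaluated at the true means. Our question concerns the regulator, and it has a different answer: the cost of enforcement is largest when the firm has nothing left to learn. To our knowledge, neither this billing problem nor lower bounds over all bills have appeared before.

## 2 Model

There are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$, and the firm pulls one arm in each of $T$ rounds. Let $N_j$ and $S_j$ be the final numbers of pulls and successes of arm $j$. The fairness function $f:[0,1]^K\to[0,1]^K$ satisfies $\sum_i f_i\le1$ and $\|f(\mu)-f(\mu')\|_1\le L\|\mu-\mu'\|_1$. Given a transfer cost $\lambda>0$, the *debt* to subpopulation $i$ and the utility of [10] are
$$D_i=\lambda\big(Tf_i(\mu)-N_i\big)_+,\qquad \mathcal U=\sum_jS_j-\sum_iD_i .$$

We add three ingredients.

**Private information.** Unless stated otherwise, $\mu$ is uniform on $[0,1]^K$. Before the first round, the firm privately observes $h_j\sim\mathrm{Bin}(m,\mu_j)$ for each arm, independently given $\mu$. Its algorithm may use $h$, past observations and randomness. We write $m=\infty$ if the firm knows $\mu$. The learner of [10] has $m=0$, and its benchmark has $m=\infty$.

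**A floor.** An algorithm *obeys the floor* $n\le T/K$ if it always ends with $N_j\ge n$ for all $j$.

**A bill.** The regulator sees the log $H$, which is the ordered list of pulled arms and their rewards. A bill $B$ specifies payments $B_i(H)\in[0,\lambda T]$. It may depend on $f,\lambda,T,n$ and $m$.

The billing error for subpopulation $i$ and its optimal value are
$$\mathcal E_i(B)=\sup_{ALG}\big|\mathbb E[D_i-B_i]\big|,\qquad \mathcal E_i^*(n,m)=\inf_B\mathcal E_i(B),$$
where the supremum is over algorithms that obey the floor. Section A contains the full proofs of Theorems 1–3.

### 2.1 Optimal Response to a Bill

A small billing error ensures that each subpopulation receives nearly what it is owed in expectation. It also leads a profit-maximizing firm to pursue the intended utility.

**Lemma 1.** *Let $ALG$ maximize $\mathbb E[\sum_jS_j-\sum_iB_i]$ subject to the floor. For every algorithm $ALG'$ with the same private information, whether or not it obeys the floor,*
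$$\mathbb E\,\mathcal U(ALG)\ge\mathbb E\,\mathcal U(ALG')-(1+\lambda)Kn-2\sum_i\mathcal E_i(B).$$

*Proof.* Replace the last $Kn$ rounds of $ALG'$ by $n$ pulls of each arm. This loses at most $Kn$ in reward and adds at most $\lambda Kn$ to the debt. The billed utility of $ALG$ is at least that of the modified algorithm. For each of the two, expected billed and true utility differ by at most $\sum_i\mathcal E_i(B)$. □

When $\lambda<1$, the floor does cost order $n$. If an arm's mean is more than $(1+\lambda)/2$ below the best, each forced pull of it adds at least $(1-\lambda)/2$ to the regret. We therefore call $\min_n\{n+\mathcal E_i^*(n,m)\}$ the *price of enforcement*.

### 2.2 About the Billing Error

We require accuracy for every algorithm because the purpose of a transfer is to leave the allocation to the firm. A regulator who prescribes one algorithm and fines every deviation has returned to a hard constraint.

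The firm cannot falsify or delete observations. Its only means of manipulation is the choice of arms. Payments are nonnegative because a negative payment would have the subpopulation compensate the firm. Section B lifts this restriction.

## 3 Accurate Bills

The obvious bill replaces $\mu$ by the empirical means $\hat\mu$. It performs poorly even when $m=0$. Let $K=3$ and $f_1(\mu)=\mu_2/3$. The firm pulls each arm $n$ times, raises $N_1$ to $\lceil T\hat\mu_2/3\rceil$ if necessary, and gives the remaining rounds to arm 3. Its plug-in bill for arm 1 is zero. For $1\ll n\ll T$, its expected debt has order $\lambda T\,\mathbb E(\mu_2-\hat\mu_2)_+$, which is $\Theta(\lambda T/\sqrt n)$.

We instead average the debt over the means that the log leaves plausible. The *posterior bill* is
$$B_i^{\rm post}=\lambda\,\mathbb E_{\nu\sim P_H}\big(Tf_i(\nu)-N_i\big)_+,\qquad P_H=\bigotimes_{j=1}^K\mathrm{Beta}(S_j+1,\,N_j-S_j+1).$$
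It uses only the final counts. Drawing a single $\nu$ gives the same expected payments with one evaluation of $f$.

**Theorem 1.** *For all $n$ and $m$, every algorithm that obeys the floor satisfies*
$$\sum_i\big|\mathbb E[D_i-B_i^{\rm post}]\big|\le3\lambda LKT\,\psi(n,m).$$
*If $\mu$ instead has a $C^1$ density $\pi$, unknown to the regulator, the bound holds after adding $\frac{\lambda LT}{4(n+2)}\sum_j\int|\partial_j\pi|$. The bound $3\lambda LKT/\sqrt{n+2}$ holds at every fixed $\mu$.*

*Proof sketch.* The firm's posterior is $P_H$ reweighted by the likelihood of $h$. The underpayment is therefore an expected covariance between that likelihood and the debt. Integration by parts bounds the contribution of arm $j$ by $\lambda LT\,\mathbb E|h_j-m\mu_j|/(n+2)$, whatever the algorithm. The other branch of $\psi$ holds because posterior means stay near $\mu$ at all sample sizes beyond $n$. □

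## 4 Lower Bound

No bill improves on this order.

**Theorem 2.** *Fix $f$ and $i$ with $\max_\mu f_i(\mu)<1$. Suppose that $K\ge3$ and $f_i$ is non-constant, or that $K=2$ and $f_i$ depends on $\mu_i$. There is $c=c(f)>0$ such that, for every $m\in\{0,1,\dots,\infty\}$ and $n+2\le cT$,*
$$\mathcal E_i^*(n,m)\ge c\lambda T\,\psi(n,m).$$

*Proof sketch.* After some initial pulls, the firm can abandon arm $i$ or give it all remaining rounds. The second choice leaves no debt, so its bill must be small. The firm may choose according to its private samples, so the bill for abandoning must track the firm's own estimate of the debt. That estimate has fluctuations of order $\lambda T\psi(n,m)$ that the bill cannot follow. □

The proof uses only that no algorithm underpays by more than the error, and that two fixed non-adaptive schedules do not overpay by more than it. Overcharging suspected manipulators therefore cannot improve the order.

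The exception for $K=2$ is needed. If $f_1$ depends only on $\mu_2$, a firm that withholds opportunities from arm 1 must reveal $\mu_2$ by pulling arm 2.

Minimizing $n+T\psi(n,m)$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $\lambda$, and fix $f,i$ as in Theorem 2. Uniformly over $m\ge1$, the optimal error without a floor is $\Theta(T)$, and the price of enforcement is $\Theta(\min\{m^{1/4}\sqrt T,\,T^{2/3}\})$.*

### 4.1 The Leading Constant

Define
$$V_{ij}=\int_{[0,1]^K}\sqrt{\frac{\mu_j(1-\mu_j)}{2\pi}}\ \big|\partial_jf_i(\mu)\big|\,d\mu .$$

**Theorem 3.** *Fix $f$ and $i$ such that $f_i$ is $C^1$ and $\max f_i<1$. Let $T,n,m\to\infty$ with $m\log n=o(n)$ and $n=o(T)$. Then*
$$\sum_jV_{ij}-\min_{\ell\ne i}V_{i\ell}-o(1)\ \le\ \frac{n\,\mathcal E_i^*(n,m)}{\lambda T\sqrt m}\ \le\ \frac{n\,\mathcal E_i(B^{\rm post})}{\lambda T\sqrt m}\ \le\ \sum_jV_{ij}+o(1).$$
*In particular, the bounds coincide if $f_i$ ignores some arm other than $i$.*

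*Proof sketch.* One algorithm freezes every arm whose record looks favorable relative to its private sample, and samples the other arms much further. A second algorithm does the opposite. Under the posterior bill, the first underpays and the second overpays. Every accurate bill is close in mean to the posterior bill, and the two algorithms have nearly the same distribution of logs. No correction can therefore help against both. One arm $\ell$ must absorb the spare rounds, which accounts for the missing term. □

## 5 Examples

We apply the results to the three fairness functions examined in [10]. For $f_i^{\rm uni}=1/K$, the debt is observable and the error is zero.

For $f_i^{\rm lin}=\mu_i/K$, in the regime of Theorem 3,
$$\sum_i\mathcal E_i^*(n,m)=\Big(\sqrt{\pi/128}+o(1)\Big)\frac{\lambda T\sqrt m}{n}.$$

For $f_i^{\rm sft}=e^{\alpha\mu_i}/\sum_je^{\alpha\mu_j}$ with $\alpha>0$, symmetry gives $V_{ii}=(K-1)V_{ij}$ for $j\ne i$. The bounds of Theorem 3 thus have ratio $1-1/(2K-2)$.

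The table gives the price of enforcement for $K\ge3$ and $m=\infty$. Its last three rows use Section B.

| Regulator's additional powers | $f^{\rm lin}$ | $f^{\rm sft}$ |
|---|---|---|
| None | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| Refunds | $\tilde O(\sqrt T)$ | $\Theta(T^{2/3})$ |
| Secret audit | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ |
| Both | $O(\sqrt T)$ | $O(\sqrt T)$ |

## 6 Discussion

Transfers that depend on unknown means can be billed from the firm's own log, provided that a minimum number of opportunities is mandatory. We determined the order of that minimum at every level of private information.

Three finer questions remain open. We do not know the leading constant outside the regime of Theorem 3. Within that regime, one term separates our bounds when the entitlement depends on every other arm. Our lower bound for audits also leaves a logarithmic gap.

## Broader Impact

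An oversight body that uses empirical means can systematically underpay a subpopulation, even when all records are truthful. The posterior bill limits this effect. Its guarantees hold in expectation, assume an authentic log, and do not address whether the fairness function was well chosen.

## A Omitted Proofs

Each arm has an infinite tape of rewards, and its $t$-th pull reveals the $t$-th entry. Given $\mu$, the tapes and $h$ are independent. Write $v(x)=x(1-x)$. Derivatives of Lipschitz functions are taken almost everywhere. Recall that they vanish almost everywhere on each level set.

### A.1 Beta Posteriors

**Lemma 2.** *Let $x\sim\mathrm{Beta}(s+1,t-s+1)$ have mean $a$, and put $\kappa=t+2$. There is a random variable $x^\circ$, with a density given $x$, such that for all Lipschitz $G$ and $Q$,*
$$\mathrm{Cov}(G(x),Q(x))=\frac1\kappa\,\mathbb E\big[v(x)G'(x)Q'(x^\circ)\big],\qquad \mathbb E\big[(x^\circ-a)^2\mid x\big]\le(x-a)^2+\frac1\kappa .$$
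*In particular, $\mathrm{Var}(x)\le1/(4\kappa)$.*

*Proof.* Let $p$ and $F$ be the density and distribution function, and let $\Lambda(x,y)=F(x\wedge y)(1-F(x\vee y))\ge0$. Hoeffding's covariance identity states that
$$\mathrm{Cov}(G,Q)=\iint\Lambda(x,y)G'(x)Q'(y)\,dx\,dy.$$
Put $z(x)=x-a$ and, for $k\ge1$,
$$J_k(x)=\int_x^1(z^k-\mathbb Ez^k)\,p=k\int_0^1\Lambda(x,y)(y-a)^{k-1}dy .$$
Since $(pv)'=-\kappa zp$, we have $J_1=pv/\kappa$. Give $x^\circ$ the conditional density $\Lambda(x,\cdot)/J_1(x)$. This proves the identity.

Next, $v=v(a)+(1-2a)z-z^2$. The derivatives of $pvz$ and $pvz^2$ integrate to zero over $[0,1]$, so their terms can be centered. Integrating them over $[x,1]$ gives
$$(\kappa+1)J_2=(\kappa z+1-2a)J_1,\qquad(\kappa+2)J_3=\kappa z^2J_1+2(1-2a)J_2+2v(a)J_1 .$$
Hence $|J_2|\le J_1$, and the conditional second moment is $J_3/(3J_1)\le z^2+1/\kappa$. □

**Lemma 3.** *Let $m<\infty$ and fix an algorithm that obeys the floor. Put $d_i(\cdot)=(f_i(\cdot)-N_i/T)_+$ and $\xi_j=h_j-m\mu_j$, and let $a$ be the mean of $P_H$. There are random points $y^1,\dots,y^K$, each with a density given $H$, such that for all $i$,*
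$$\mathbb E[D_i-B_i^{\rm post}]=\lambda T\sum_j\mathbb E\left[\frac{\xi_j}{N_j+2}\,\partial_jd_i(y^j)\right],\tag{1}$$
*and for all $j$,*
$$\mathbb E\big[\|y^j-\mu\|_2^2\mid\mu,h,H\big]\le4\|\mu-a\|_2^2+\frac{2K}{n+2}.\tag{2}$$

*Proof.* Let $\rho_h(\mu)=\mathbb P(h\mid\mu)$. Let $\mathbb E^h$ refer to the experiment in which $\mu$ is uniform and the algorithm runs with the fixed input $h$. In that experiment the posterior given $H$ is $P_H$, because the probabilities of the algorithm's choices do not involve $\mu$. The true expectation is $\sum_h\mathbb E^h[\rho_h(\mu)\,\cdot\,]$. Therefore
$$\mathbb E[D_i-B_i^{\rm post}]=\lambda T\sum_h\mathbb E^h\,\mathrm{Cov}_{P_H}(\rho_h,d_i).$$

Under the product measure $P_H$, orthogonality of martingale differences gives
$$\mathrm{Cov}(\rho_h,d_i)=\sum_j\mathbb E\,\mathrm{Cov}\big(\mathbb E[\rho_h\mid\mu_{\le j}],\ \mathbb E[d_i\mid\mu_{\le j}]\ \big|\ \mu_{<j}\big).$$
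Let $\mu'$ be an independent draw from $P_H$. Take $\mu_j^\circ$ from Lemma 2 and set $y^j=(\mu_{<j},\mu_j^\circ,\mu'_{>j})$. By that lemma, the $j$-th term equals
$$\frac{\mathbb E\big[v(\mu_j)\,\partial_j\rho_h(\mu)\,\partial_jd_i(y^j)\big]}{N_j+2}.$$
Since $v(\mu_j)\partial_j\rho_h=\xi_j\rho_h$, summing over $h$ gives (1).

Lemma 2 also bounds the conditional mean of $\|y^j-a\|_2^2$ by $\|\mu-a\|_2^2+K/(n+2)$. This implies (2). □

### A.2 Error of the Posterior Bill

*Proof of Theorem 1.* Almost everywhere, $\sum_i|\partial_jd_i|\le L$. Also $\mathbb E|\xi_j|\le\sqrt m/2$. By (1), the total error is at most $\lambda LKT\sqrt m/(2(n+2))$.

For a prior density $\pi$, replace $\rho_h$ by $\pi\rho_h$ in the proof of Lemma 3. The product rule adds the term $v(\mu_j)\rho_h\,\partial_j\pi$. Since $\sum_h\rho_h=1$ and $v\le1/4$, its contribution is at most the stated amount.

For the other branch, fix $\mu$. Let $a_{j,t}$ be the posterior mean after $t$ entries of tape $j$, and put $W_j=\sup_{t\ge n}|a_{j,t}-\mu_j|$. We claim that
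$$\mathbb E[W_j^2\mid\mu]\le\frac4{n+2}.\tag{3}$$
This is trivial for $n\le2$. Otherwise, $a_{j,t}$ is within $1/(n+2)$ of the sample mean, and sample means form a reverse martingale. Doob's inequality gives
$$\|W_j\|_2\le\frac1{\sqrt n}+\frac1{n+2}\le\frac2{\sqrt{n+2}}.$$

For $\nu\sim P_H$, inequality (3) and the variance bound in Lemma 2 give $\mathbb E|\nu_j-\mu_j|\le5/(2\sqrt{n+2})$. The total error is at most $\lambda LT\,\mathbb E\|\nu-\mu\|_1$, which completes the proof. □

### A.3 Lower Bound

Fix $i$ and a bill $B$. Write $\phi=f_i$ and $R=\mathcal E_i(B)/(\lambda T)$.

An *opening* is a fixed sequence of at most $(1-\max\phi)T$ pulls that contains each arm at least $n$ times. Denote its log by $X$. A *plan* is a schedule for the remaining rounds that depends only on $X$.

For a plan $A$, let $d^A(X,\mu)$ be the debt to $i$ and let $b^A(X,\mu)$ be the conditional expectation of $B_i$, both divided by $\lambda T$. Put $e^A=d^A-b^A$. For fixed $X$, the function $b^A$ is a polynomial in the means of the arms that $A$ pulls. The plan $C$ gives all remaining rounds to arm $i$, so $d^C=0$.

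**Lemma 4.** *For every plan $A$ and every function $q(X,h)\in[-1,1]$,*
$$\big|\mathbb E[q(e^A-e^C)]\big|\le4R,\qquad\big|\mathbb E[qe^A]\big|\le5R.$$
*The first inequality also holds for real-valued bills.*

*Proof.* Consider the algorithm that follows $A$ with probability $(1+q)/2$ and $C$ otherwise. Its normalized underpayment is
$$\varepsilon(q)=\mathbb E\left[\tfrac{1+q}2e^A+\tfrac{1-q}2e^C\right].$$
We have $\varepsilon(\pm q)\le R$ and $\varepsilon(\pm1)\ge-R$. Thus
$$\pm\mathbb E[q(e^A-e^C)]=2\varepsilon(\pm q)-\varepsilon(1)-\varepsilon(-1)\le4R.$$
If the bill is nonnegative, then $e^C\le0$, so $\mathbb E|e^C|=-\varepsilon(-1)\le R$. □

**Lemma 5.** *Let $m\ge1$, and let the opening pull every arm $t$ times. Let $d(X,\mu)$ be $L$-Lipschitz in $\mu$ and let $b(X,\mu)$ be polynomial in $\mu$. Suppose that $|\mathbb E[q(d-b)]|\le5R$ for all $q(X,h)\in[-1,1]$. Then for every arm $j$ and every $M\ge2$,*
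$$R\ge\frac{\psi(t,m)}{10M}\left(\mathbb E\big|\mathbb E[v(\mu_j)\partial_jd\mid X]\big|-\mathbb E\big[v(\mu_j)|\partial_jb|\big]-\frac{4L}{M^2}\right).\tag{4}$$

*Proof.* The hypothesis extends to randomized $q$ by averaging. The firm can discard private samples, or simulate them if it knows $\mu$. We may therefore assume $m\le t+2$, so that $\psi(t,m)=\sqrt m/(t+2)$.

Condition on $X$ and let $a_j=\mathbb E[\mu_j\mid X]$. Let $q_0(h_j)$ be $(h_j-ma_j)/(M\sqrt m)$ clipped to $[-1,1]$, and put $Q(x)=\mathbb E\,q_0(\mathrm{Bin}(m,x))$. With $Y\sim\mathrm{Bin}(m-1,x)$,
$$Q'(x)=m\,\mathbb E[q_0(Y+1)-q_0(Y)]\in[0,\sqrt m/M].$$
The increment equals $1/(M\sqrt m)$ whenever $|Y-ma_j|\le M\sqrt m/2$. Also $\mathbb E(Y-ma_j)^2\le3m(1+m(x-a_j)^2)$. By Markov's inequality, we can write
$$Q(x)=\frac{\sqrt m}M\big(x-G(x)\big),\qquad 0\le G'(x)\le\frac{12\big(1+m(x-a_j)^2\big)}{M^2}.$$
In particular, $\mathbb E[v(\mu_j)G'(\mu_j)\mid X]\le4/M^2$.

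Integrate out the other coordinates, which are independent given $X$, and apply Lemma 2. Conditionally on $X$,
$$\mathrm{Cov}(d,\mu_j)=\frac{\mathbb E[v(\mu_j)\partial_jd]}{t+2},\qquad|\mathrm{Cov}(G,d)|\le\frac{4L}{M^2(t+2)},$$
$$|\mathrm{Cov}(b,Q)|\le\frac{\sqrt m\ \mathbb E[v(\mu_j)|\partial_jb|]}{M(t+2)}.$$
Let $s(X)$ be the sign of the first covariance, and take $q=s(X)(q_0-\mathbb E[q_0\mid X])/2$. Then
$$10R\ge2\,\mathbb E[q(d-b)]=\mathbb E\big[s(X)\,\mathrm{Cov}(Q(\mu_j),d-b\mid X)\big].$$
The three estimates now give (4). □

*Proof of Theorem 2.* The case $m=0$ is trivial. By assumption, there are an arm $j$ on whose mean $\phi$ depends and an arm $\ell\notin\{i,j\}$. Put $\gamma=\mathbb E[v(\mu_j)|\partial_j\phi|]>0$. We choose three constants that depend only on $f$.

- Choose $t_0$ so that $\mathbb E|\mathbb E[v(\mu_j)\partial_j\phi\mid X]|\ge3\gamma/4$ whenever the opening pulls each arm $t\ge t_0$ times. This is possible by martingale convergence, since the tapes determine $\mu$.
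- Choose $\delta>0$ with $K\delta\le1-\max\phi$ and $\frac L4\mathbb P(0<\phi\le\delta)\le\gamma/8$.
- Choose $M\ge2$ with $4L/M^2\le\gamma/8$.

If $d=(\phi-y(X))_+$ with $y(X)\ge0$, then $\partial_jd=\partial_j\phi$ almost everywhere outside $\{0<\phi\le y(X)\}$. Hence, for $t\ge t_0$,
$$\mathbb E\big|\mathbb E[v(\mu_j)\partial_jd\mid X]\big|\ge\frac{3\gamma}4-\frac L4\,\mathbb P\big(0<\phi\le y(X)\big).\tag{5}$$

Take $t=\max\{n,t_0\}$, which is at most $\delta T$ if $c$ is small. Let $A$ give all remaining rounds to arm $\ell$. Then $y=t/T\le\delta$ and $\partial_jb^A=0$. By Lemma 4, we may apply Lemma 5 to $d^A$ and $b^A$. By (5), the bracket in (4) is at least $\gamma/2$. Finally, $\psi(t,m)\ge2\psi(n,m)/(t_0+2)$. □

### A.4 The Leading Constant

*Proof of Theorem 3.* **Upper bound.** Fix $\epsilon>0$. Since $\phi=f_i$ is $C^1$, there is $C_\epsilon$ such that
$$|\partial_j\phi(y)-\partial_j\phi(\mu)|\le\epsilon+C_\epsilon\|y-\mu\|_2^2$$
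for all $j,y,\mu$. Almost everywhere, $\partial_jd_i$ equals $0$ or $\partial_j\phi$. Therefore
$$\pm\xi_j\partial_jd_i(y^j)\le\big(\pm\xi_j\partial_j\phi(\mu)\big)_++|\xi_j|\big(\epsilon+C_\epsilon\|y^j-\mu\|_2^2\big).$$
The right side is nonnegative, so after substituting it in (1) we may replace $N_j+2$ by $n$.

Given $\mu$, the variable $\xi_j$ is independent of $W_1,\dots,W_K$. Thus (2) and (3) give $\mathbb E[|\xi_j|\,\|y^j-\mu\|_2^2]\le9K\sqrt m/(n+2)$. By the central limit theorem and uniform integrability,
$$m^{-1/2}\,\mathbb E\big(\pm\xi_j\partial_j\phi(\mu)\big)_+\to V_{ij}.$$
These estimates do not depend on the algorithm. Letting $\epsilon\to0$ proves the upper bound.

**Lower bound.** Fix $\ell\ne i$ and $\eta\in(0,1/2)$. Put $I=[K]\setminus\{\ell\}$ and $t=\lceil\sqrt{nT}\rceil$, so that $n=o(t)$ and $t=o(T)$. All estimates below are uniform over bills.

*Step 1: the openings.* First pull each arm $n$ times. Call this log $X$ and put $a=\mathbb E[\mu\mid X]$. For $U\subseteq I$, continue until every arm in $I\setminus U$ has $t$ pulls, and call the resulting log $X_U$. Then give all remaining rounds to arm $\ell$.

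Let $d_U$ and $b_U$ be the normalized debt and expected bill of this plan, and put $u_U=\mathbb E[d_U-b_U\mid X_U]$. We have $|u_U|\le1$. Lemma 4, with $q=\operatorname{sign}u_U$, gives
$$\mathbb E|u_U|\le5R.\tag{6}$$

*Step 2: two algorithms.* Let $s_j=\operatorname{sign}(\partial_j\phi(a))\,\mathbf 1\{\eta\le a_j\le1-\eta\}$. Let $\sigma_j=1$ if $h_j\ge ma_j$, and $\sigma_j=-1$ otherwise. After seeing $X$, the algorithm $ALG^\pm$ puts each $j\in I$ in $U$ independently with probability $(1\pm s_j\sigma_j)/2$. It then proceeds as in Step 1.

Define $Q_j(x)=s_j\big(2\,\mathbb P(\mathrm{Bin}(m,x)\ge ma_j)-1\big)$. Let $\chi_j^U$ be $1$ for $j\in U$ and $-1$ otherwise. Given $\mu$ and the tapes, $ALG^\pm$ selects $U$ with probability
$$w_U^\pm=\prod_{j\in I}\frac{1\pm\chi_j^UQ_j(\mu_j)}2 .$$
Its normalized underpayment is $\sum_U\mathbb E[w_U^\pm(d_U-b_U)]$.

Put $z_U=w_U^+-w_U^-$. Given $X_U$, the function $z_U$ depends only on $(\mu_j)_{j\in I}$, while $b_U$ depends only on $\mu_\ell$. They are therefore conditionally independent. Subtracting the two underpayments gives
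$$2R\ge\sum_U\mathbb E\,\mathrm{Cov}(z_U,d_U\mid X_U)+\sum_U\mathbb E[z_Uu_U].\tag{7}$$

*Step 3: the second sum.* Call $\{\|\mu-a\|_\infty\le2\sqrt{\log n/n}\}$ the clean event. By Hoeffding's inequality, it fails with probability $O(n^{-4})$.

For $|x-a_j|\le2\sqrt{\log n/n}$, we have $\sqrt m\,|x-a_j|=o(1)$. The de Moivre–Laplace theorem and its local form then give, uniformly,
$$Q_j(x)=o(1),\qquad Q_j'(x)=2s_jm\,\mathbb P\big(\mathrm{Bin}(m-1,x)=\lceil ma_j\rceil-1\big)=\theta_j+o(\sqrt m),$$
where $\theta_j=s_j\sqrt{2m/(\pi v(a_j))}$. Thus $z_U=o(1)$ on the clean event. By (6), the second sum in (7) has absolute value at most $o(1)R+O(n^{-4})$.

*Step 4: the first sum.* The same estimates give
$$z_U(\mu)=z_U(a)+2^{2-K}\sum_{j\in I}\chi_j^U\theta_j(\mu_j-a_j)+\zeta_U .$$
Here $|\zeta_U|\le o(\sqrt m)\|\mu-a\|_1$ on the clean event, and $\zeta_U=O(\sqrt m)$ always. Hence $\mathbb E\zeta_U^2=o(m/n)$. Since $\mathrm{Var}(d_U\mid X_U)=O(1/n)$, the Cauchy–Schwarz inequality shows that $\zeta_U$ contributes $o(\sqrt m/n)$ to (7).

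By Lemma 2, $\mathrm{Cov}(\mu_j,d_U\mid X_U)$ equals $\mathbb E[v(\mu_j)\partial_jd_U\mid X_U]$ divided by $n+2$ if $j\in U$, and by $t+2$ otherwise. The terms with $j\notin U$ thus contribute $O(\sqrt m/t)=o(\sqrt m/n)$.

For $j\in U$, note that $a\to\mu$ in probability and $N_i/T\to0$. Bounded convergence gives
$$m^{-1/2}\,\mathbb E[\theta_jv(\mu_j)\partial_jd_U]\to2V_{ij}^\eta,$$
where $V_{ij}^\eta$ is the integral defining $V_{ij}$, restricted to $\eta\le\mu_j\le1-\eta$. Each $j\in I$ lies in $2^{K-2}$ sets $U$. So (7) becomes
$$(2+o(1))R\ge\Big(2\sum_{j\ne\ell}V_{ij}^\eta-o(1)\Big)\frac{\sqrt m}n .$$
Let $\eta\to0$ and choose the best $\ell$. □

## B Special Cases

We consider two additional powers for the regulator. With *refunds*, a bill may take any real value. With a *secret audit*, it may also depend on $n$ further samples of each arm. These are independent of everything else given $\mu$, and the firm never sees them.

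If an entitlement depends on another arm's mean, neither power alone helps by more than a logarithm.

**Theorem 4.** *Let $K\ge3$ and $\max f_i<1$, and suppose that $f_i$ depends on $\mu_j$ for some $j\ne i$. There is $c=c(f)>0$ such that, for all $m$:*

*(a) every bill with refunds has error at least $c\lambda T\psi(n,m)$, provided $n+2\le cT$;*

*(b) every $[0,\lambda T]$-valued bill with a secret audit has error at least $c\lambda T\psi(n,m)/\log n$, provided $n\ge2$ and $n\log n\le cT$.*

*Proof.* Assume $m\ge1$. Choose $\ell,\gamma,t_0,\delta,M$ as in the proof of Theorem 2.

(a) Use the opening and the plan $A$ from that proof. Neither $A$ nor $C$ pulls arm $j$, so $b=b^A-b^C$ satisfies $\partial_jb=0$. The first inequality of Lemma 4 lets us apply Lemma 5 to $d^A$ and $b$. The rest of the proof is unchanged.

(b) Lemmas 4 and 5 remain valid when $b^A$ also averages over the audit. Let the opening pull each arm $t=\lceil C_1n\log n\rceil$ times, where $C_1$ is large and chosen below. For small $c$, we have $t_0\le t\le\delta T$.

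Put $a=\mathbb E[\mu\mid X]$ and $\Gamma=L^2K/\gamma$. Let $A$ bring arm $i$ to
$$N_i=\max\big\{t,\ \lfloor T(\phi(a)-\Gamma/\sqrt t)\rfloor\big\}$$
pulls and give the remaining rounds to arm $\ell$. Since $\mathbb E|\phi(\mu)-\phi(a)|\le LK/(2\sqrt t)$, Markov's inequality gives
$$\mathbb P(0<\phi\le N_i/T)\le\mathbb P(0<\phi\le\delta)+\frac{LK}{2\Gamma}.$$
By (5), the first term in the bracket of (4) is at least $\gamma/2$.

We also have $\mathbb Ed^A\le(LK+\Gamma+1)/\sqrt t$. We may assume $R\le1/\sqrt t$, since otherwise $R\ge\psi(t,m)$ already. Then $\mathbb Eb^A\le C_2/\sqrt t$, where $C_2=LK+\Gamma+2$.

The function $b^A$ depends on $\mu_j$ only through the audit. Let $Z$ count the audit's successes on arm $j$. Differentiating the likelihood gives
$$v(\mu_j)\,\partial_jb^A=\mathbb E\left[\frac{B_i}{\lambda T}(Z-n\mu_j)\ \Big|\ X,\mu\right].$$
Split according to whether $|Z-n\mu_j|\le\sqrt{n\log t}$. Using $0\le B_i\le\lambda T$ and Hoeffding's inequality,
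$$\mathbb E\big[v(\mu_j)|\partial_jb^A|\big]\le C_2\sqrt{\frac{n\log t}t}+\frac{2n}{t^2}.$$
For large $C_1$, this is at most $\gamma/8$ for all $n\ge2$. The bracket in (4) is then at least $\gamma/4$. Finally, $\psi(t,m)\ge\psi(n,m)(n+2)/(t+2)$. □

If a smooth entitlement depends only on its own arm, either power is enough to reduce the price to $\tilde O(\sqrt T)$.

**Proposition 1.** *Let $f_i(\mu)=g(\mu_i)$ with $g\in C^2[0,1]$, and let $n\ge1$. With refunds, or with a secret audit and values in $[0,\lambda T]$, there is a bill whose error is*
$$O\left(\lambda\Big(\frac{T\log T}n+\sqrt{T\log T}\Big)\right)$$
*at every $\mu$, for every algorithm that obeys the floor.*

*Proof.* The function $G(\theta)=g(\sin^2\theta)$ is nonnegative on $\mathbb R$ and has a bounded second derivative. Glaeser's inequality $G'^2\le2\|G''\|_\infty G$ [5] shows that $\sqrt G$ is Lipschitz. For $\theta,\theta'\in[0,\pi/2]$, the Bernoulli relative entropy satisfies
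$$\mathrm{kl}(\sin^2\theta,\sin^2\theta')\ge-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2.$$

Put $g_0=g(\mu_i)$. The Chernoff bound now gives a clean event of probability $1-O(1/T)$ on which
$$\big|\sqrt{g(\hat\mu_{i,t})}-\sqrt{g_0}\big|\le\delta_t\overset{\text{def}}{=}C_g\sqrt{\log T/t}\qquad\text{for all }1\le t\le T.$$
Here $\hat\mu_{i,t}$ is the mean of the first $t$ entries of tape $i$. If there is an audit, we include the same bound, with $t=n$, for its mean. Failure of the clean event contributes $O(1/T)$ to each normalized error below.

Write $y=N_i/T$ and $\hat g=g(\hat\mu_{i,N_i})$, and note that $\sqrt y\,\delta_{N_i}=\delta_T$. The normalized debt is $g_0-y+(y-g_0)_+$.

*Refunds.* Let $\tilde g=g(\hat\mu_{i,n})$ and charge $\lambda T\big(\tilde g-y+(y-\hat g)_+\big)$. Taylor's theorem gives $\mathbb E\tilde g=g_0+O(1/n)$. The map $x\mapsto(y-x^2)_+$ is $2\sqrt y$-Lipschitz, so the two positive parts differ by at most $2\delta_T$ on the clean event.

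*Audit.* Let $\tilde g$ be $g$ evaluated at the audit mean of arm $i$. Charge $\lambda T(\hat g-y)_+$ if $\hat g\le4y$, and $\lambda T(\tilde g-y)_+$ otherwise.

In the first case, the clean event gives $|\hat g-g_0|\le4\delta_T+\delta_n^2$. In the second case, the normalized overpayment is
$$(\tilde g-g_0)+(y-\tilde g)_+-(y-g_0)_+ .$$
The first term is independent of the log given $\mu$, so it contributes $O(1/n)$. On the clean event, both $\sqrt{\tilde g}$ and $\sqrt{g_0}$ exceed $2\sqrt y-2\delta_n$. The other two terms therefore vanish unless $y\le4\delta_n^2$, in which case each is at most $4\delta_n^2$. □

Theorem 4 fails when both powers are granted. This follows from the classical method of estimating an approximating polynomial without bias [6].

**Proposition 2.** *With both refunds and a secret audit, and $n\ge1$, every $L$-Lipschitz $f$ admits a bill with error $O(\lambda LKT/n)$ for each subpopulation, at every $\mu$.*

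*Proof.* Apply Jackson's theorem in each coordinate. For each value of $N_i$, it gives a polynomial of degree at most $n$ in each variable that is uniformly within $O(LK/n)$ of $(f_i-N_i/T)_+$. Replace each power $\mu_j^k$ by the product of the first $k$ audit samples of arm $j$, and multiply by $\lambda T$. Given $\mu$ and the log, the expectation of this bill is $\lambda T$ times the polynomial at $\mu$. □

This last construction gives no useful control on the size of individual charges and refunds.
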